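# The Exact Price of Autonomous Sparsity in Mean-CVaR Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse portfolios are called autonomous when most selected assets survive a change in the size of the asset pool. This property has been observed experimentally, and we determine what it costs to guarantee it. Suppose that a proportion $p\in(0,1)$ of the pool must be retained whenever the cardinality limit rises by one. Let $h$ bound the factor by which closing positions can increase risk. For every $p$ and $h$, we find the exact worst-case ratio between the best autonomous portfolios and the exact $\ell_0$-constrained optima, in the limit of large pools. The ratio is $2/(2-p)$ when $h=1$, exactly $h$ in an intermediate range, and $\sqrt{2h/((2-p)(1-p))}$ for large $h$. Fully nested pools cost at least $h$, so any fixed proportion of turnover reduces the price from linear to square-root order.

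## 1. Introduction

Conditional value-at-risk (CVaR; Rockafellar & Uryasev, 2000) averages the losses of a portfolio over its worst outcomes. Managers often minimize it under a limit $m$ on the number of assets held. Exact methods for this problem, such as that of Kobayashi et al. (2021), treat one value of $m$ at a time.

Lin et al. (2024) draw attention to a requirement that links different values of $m$: resizing the pool should leave most of it in place. They name this *autonomous sparsity* and report average overlaps above 89% for their solver. Their approximation theorem, however, concerns a single $m$, and exact optima of different sizes can be disjoint. We therefore ask: **how much optimality must be given up to guarantee an overlap $p$?**

The closest theory is incremental maximization, which treats nested pools ($p=1$). Even its basic case has a competitive ratio of at least 2.246 (Disser et al., 2023). We know of no earlier guarantee that exploits $p<1$. Our contributions are as follows.

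1. We determine the price of autonomy for all $p\in(0,1)$ and all hedge ratios $h\ge1$ (Theorem 3.4). It does not depend on the confidence level.
2. We attain it by passing between prefixes of optimal pools. For $h=1$ the ratio is $2/(2-p)<2$, and for large $h$ it has order $\sqrt h$. Both lie below the lower bounds for nested pools.
3. We construct matching markets at every confidence level.
4. We show that the order $\sqrt h$ persists when the pool is resized by any bounded factor, and fails for unrestricted resizing (Proposition 3.10).

## 2. Preliminaries and Related Works

We recall the model and the overlap measure, and then review the work on nested solutions.

### 2.1. $\ell_0$-constrained Mean-CVaR Model

A *market* is a return matrix $R\in\mathbb R^{T\times N}$ with rows $r_t^\top$ and mean return vector $\hat\mu$. Fix $c\in(0,1)$, $\lambda\ge0$ and $\rho>0$. On the simplex $\Delta\subset\mathbb R^N$, the objective of Lin et al. (2024) is
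$$
F(w)=\min_{\xi\in\mathbb R}\Big\{\xi+\frac1{(1-c)T}\sum_{t=1}^T(-r_t^\top w-\xi)_+\Big\}+\lambda(\hat\mu^\top w-\rho)^2 .
$$
We assume $F>0$ on $\Delta$, so that ratios are meaningful. Put $F_m^*=\min\{F(w):w\in\Delta,\ \|w\|_0\le m\}$.

### 2.2. Autonomous Sparsity

Consider portfolios $w^m\in\Delta$, $m_0\le m\le N$, with supports $S_m$ of size at most $m$. Using the overlap measure of Lin et al. (2024), we call the sequence *$p$-autonomous* if
$$
|S_m\cap S_{m+1}|\ge p\,|S_m|\qquad(m_0\le m<N). \tag{1}
$$
Its *ratio* is $\max_m F(w^m)/F_m^*$.

### 2.3. Nested Pools and Recourse

Bernstein et al. (2022) study *accountable* set functions, for which any set can be thinned with at most proportional loss of value. They obtain nested solutions with ratio 2.618. Disser et al. (2023) prove the lower bound 2.246. Disser & Weckbecker (2025) allow an additional constant loss in thinning, which is the property in Lemma 3.5 below. Their guarantee for nested solutions grows linearly in that constant. We borrow two devices from these papers: prefixes of optimal solutions, and lower-bound instances made of disjoint blocks.

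Limited replacement has been studied for submodular maximization as the available elements change (Dütting et al., 2024; Buchbinder et al., 2025). Holding parts of two solutions while moving between them is familiar from reconfiguration problems (Ito et al., 2011; Ohsaka & Matsuoka, 2022). In our problem the capacity and the benchmark grow together, and the times of these moves must also be chosen.

## 3. The Price of Autonomous Sparsity

In this section, we state the exact price and then the upper and lower bounds that establish it.

### 3.1. Main Result

For a set $S$ of assets, let $w(S)=\sum_{i\in S}w_i$, and let $w_S$ be $w$ with its entries outside $S$ set to zero.

**Definition 3.1 (Hedge Ratio and Price).** The *hedge ratio* of a market is
$$
\sup\Big\{\frac{w(S)\,F(w_S/w(S))}{F(w)}:\ w\in\Delta,\ w(S)>0\Big\}\in[1,\infty).
$$
The *price of autonomy* $\Pi_{m_0}(h,p)$ is the supremum, over markets with hedge ratio at most $h$, of the infimum ratio of $p$-autonomous sequences.

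When $\lambda=0$, the hedge ratio is the largest factor by which CVaR can rise if some positions are closed. It then equals 1 if, for example, all losses are nonnegative.

**Definition 3.2 (Blocked Ratio).** Fix $h\ge1$ and $\beta\in(1,2)$. For $\alpha\ge1$, put
$$
x=h/\alpha,\qquad \sigma=\alpha\beta,\qquad \varphi(u)=(u+h)/\sigma,
$$
and let $\varphi^K$ be the $K$-th iterate of $\varphi$. A number $\alpha\ge\max\{h,2/\beta\}$ is *blocked* if, for some integer $K\ge1$ and real $\theta\ge1$, the number $\omega=\varphi^K(\min\{hx,h/\theta\})$ satisfies
$$
2\omega>\sigma,\qquad \varphi^{K-1}(x)+\min\{h,\theta\omega\}>\sigma. \tag{2}
$$
Let $\Lambda(h,\beta)$ be the supremum of $h$, $2/\beta$ and all blocked numbers.

We also write
$$
\Gamma(h,\beta)=\sqrt{\frac{2h}{\beta(\beta-1)}},\qquad \sigma_0=\frac{1+\sqrt{1+8h}}2,\qquad h_1=\frac1\beta+\frac1{\sqrt{2\beta}}.
$$

**Lemma 3.3.**

- (i) If $\alpha$ is blocked, then (2) can be satisfied with $\theta\in(1,\alpha]$.
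- (ii) We have $\max\{h,\sigma_0/\beta\}\le\Lambda\le\max\{h,2\sqrt h/\beta\}$. If $h\le h_1$, then $\Lambda=\sigma_0/\beta$.
- (iii) The product $\beta\Lambda(h,\beta)$ is nondecreasing in $\beta$.

See Supplementary A.1 for the proof.

**Theorem 3.4.** Let $h\ge1$, $p\in(0,1)$ and $\beta=2-p$, and put $\Pi(h,p)=\min\{\Lambda(h,\beta),\Gamma(h,\beta)\}$. Then $\Pi_{m_0}(h,p)\ge\Pi(h,p)$ for every $m_0$, and
$$
\Pi_{m_0}(h,p)=\Pi(h,p)+O_{h,p}(1/m_0)\qquad(m_0\to\infty).
$$
In particular,
$$
\Pi(h,p)=
\begin{cases}
\dfrac{1+\sqrt{1+8h}}{2(2-p)}, & 1\le h\le h_1,\\[2ex]
h, & \dfrac4{(2-p)^2}\le h\le\dfrac2{(2-p)(1-p)},\\[2ex]
\sqrt{\dfrac{2h}{(2-p)(1-p)}}, & h\ge\dfrac2{(2-p)(1-p)}.
\end{cases}
$$
On the remaining interval $h_1<h<4/\beta^2$, we have $\Pi=\Lambda$.

### 3.2. Relays of Optimal Pools

For a pool $S$, let $f(S)$ be the largest value of $1/F(w)$ over portfolios supported in $S$. Put $v(m)=1/F_m^*$ and $d(m)=v(m)/m$. Both $f$ and $v$ are nondecreasing. Let $B_m$ be a pool of exactly $m$ assets carrying an optimal portfolio, listed by decreasing weight.

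**Lemma 3.5.** If the hedge ratio is at most $h$, the first $j$ assets of $B_b$ form a pool of value $f\ge j\,d(b)/h$.

Indeed, these assets have total weight at least $j/b$, and Definition 3.1 applies.

Fix a target ratio $\alpha$, and call a pool *good for $m$* if its value is at least $v(m)/\alpha$. It is then good for all smaller sizes. Define
$$
\ell_b(m)=\begin{cases}\min\{b,\ x\,v(m)/d(b)\},& v(m)\le\alpha v(b),\\ \infty,&\text{otherwise.}\end{cases}
$$
We call $(b,m)$ a *state* if $\ell_b(m)\le m$. In a state, the first $\lceil\ell_b(m)\rceil$ assets of $B_b$ are good for $m$, by Lemma 3.5.

A *move* leads from a state $(b,m)$ to a state $(b',m')$ with $m'\in\{m,m+1\}$. It is allowed if $b'=b$, or if
$$
\ell_b(m)+\ell_{b'}(m')\le\beta m+3. \tag{3}
$$
A move with $b'\ne b$ is a *handover at $m$*. A *relay* is a finite sequence of allowed moves starting from any state of size $m_0$. It is *complete* if it reaches size $N$.

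Condition (3) reflects the fact that two consecutive pools can hold about $(2-p)m$ assets between them. It ignores the steps needed to load those assets. The next lemma shows that this costs little.

**Lemma 3.6.** There is a constant $C_p$ such that, if $1<\beta\le2-p-C_p/m_0$, a complete relay yields $p$-autonomous sequences with ratio at most $\alpha+\varepsilon$ for every $\varepsilon>0$.

**Proposition 3.7.** Let $\beta\in(1,2)$. A complete relay exists if (i) $\alpha\ge\Gamma(h,\beta)$, or if (ii) $\alpha>\Lambda(h,\beta)$.

The proofs are in Supplementary A.2 and A.3.

### 3.3. Worst-Case Markets

**Lemma 3.8.** Take finitely many disjoint blocks $E_b$ with $|E_b|=b$, and numbers $v_b>0$. For any $c,\lambda,\rho$ as above, there is a market on their union with hedge ratio at most $h$ such that, up to a constant factor,
$$
f(S)=\max_b f_b(|S\cap E_b|),\qquad
f_b(j)=\begin{cases}v_b,&j=b,\\ jv_b/(hb),&j<b.\end{cases}
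$$

**Proposition 3.9.** Let $\beta=2-p$. For every $m_0$, the price $\Pi_{m_0}(h,p)$ is at least (i) $2/\beta$, (ii) $\min\{h,\Gamma(h,\beta)\}$, and (iii) every blocked number.

The proofs are in Supplementary A.4 and A.5.

Theorem 3.4 now follows. Proposition 3.9 gives the lower bound. For the upper bound, apply Lemma 3.6 and Proposition 3.7 with $\beta'=\beta-C_p/m_0$. Lemma 3.3(iii) gives $\Lambda(h,\beta')\le\Lambda(h,\beta)\beta/\beta'$, and $\Gamma$ is smooth in $\beta$. The closed forms follow from Lemma 3.3(ii) and $2\sqrt h/\beta\le\Gamma$.

The upper bounds use only monotonicity and Lemma 3.5. Hence $2/(2-p)$ is also the exact limiting price for the whole class of monotone accountable functions.

### 3.4. Larger Adjustments

Lin et al. (2024) compare the sizes 10, 15 and 20. The next result covers such steps without passing to a limit.

**Proposition 3.10.** Let $r>1$ and $m_0\ge1/(1-p)$. Strengthen (1) to $|S_m\cap S_{m'}|\ge p|S_m|$ for all $m<m'\le rm$. The resulting price lies between $\sqrt h$ and $\sqrt{2rh}/(1-p)$. If the overlap is required for all $m<m'$, and in particular if the pools are nested, the price is at least $h$.

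The proof is in Supplementary A.6.

## 4. Numerical Values

Table 1 evaluates the formulas of Theorem 3.4.

*Table 1. Breakpoints in $h$ and values of the price.*

| $p$ | $h_1$ | $4/\beta^2$ | $2/(\beta(\beta-1))$ | $\Pi(1,p)$ | $\Pi(4,p)$ | $\Pi(100,p)$ |
|---|---|---|---|---|---|---|
| 0.50 | 1.24 | 1.78 | 2.67 | 1.33 | 3.27 | 16.33 |
| 0.90 | 1.58 | 3.31 | 18.18 | 1.82 | 4 | 42.64 |
| 0.99 | 1.69 | 3.92 | 198.02 | 1.98 | 4 | 100 |

The recursion in Definition 3.2 is needed between the first two breakpoints. For $p=0.9$ and $h=2.5$, the neighboring formulas give 2.54 and 2.5. Yet $\alpha=2.6$ is blocked, with $K=1$ and $\theta=1.35$.

## 5. Conclusion

The worst-case price of autonomous sparsity is determined by the required overlap and the hedge ratio. Any positive overlap costs at least $\sqrt h$, and any fixed overlap below one costs only a constant multiple of this.

These results concern the best achievable sequences. The construction uses exact sparse optima, so it is neither a polynomial-time algorithm nor a guarantee for the solver of Lin et al. (2024). The lower-bound markets are synthetic and have many scenarios. We have not determined the exact price for small $m_0$ or for $p=1$.

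## A. Supplementary Materials

### A.1. Proof of Lemma 3.3

Here $x\le1$ and $\sigma\ge2$. The iterates of $\varphi$ converge monotonically to $u^*=h/(\sigma-1)\le h$. Moreover, $u^*>\sigma/2$ if and only if $\sigma<\sigma_0$.

(i) If $u^*>\sigma/2$, then (2) holds for $\theta=\alpha$ and large $K$. Otherwise $\varphi$ preserves $(-\infty,\sigma/2]$. Then $2\omega>\sigma$ forces $h/\theta>\sigma/2\ge1$, so $\theta<h\le\alpha$. Since (2) is strict, the value $\theta=1$ can be increased slightly.

(ii) The first case of (i) shows that every $\alpha\ge\max\{h,2/\beta\}$ with $\sigma<\sigma_0$ is blocked. This gives the lower bound.

If $\alpha$ is blocked, then $\sigma/2<\omega\le\max\{\varphi(hx),u^*\}$, that is,
$$
\sigma^2<2h+\max\{2hx,\sigma\}. \tag{4}
$$
As $x\le1$ and $\sigma\le\sigma^2/2$, we get $\sigma^2<4h$. This gives the upper bound.

Using $2h=\sigma_0(\sigma_0-1)$, the condition $h\le h_1$ becomes $2\beta h^2\le\sigma_0^2$. It implies $\sigma_0/\beta\ge h$. It also implies $2hx=2\beta h^2/\sigma\le\sigma$ whenever $\sigma\ge\sigma_0$, so that (4) fails for such $\sigma$. Since $\sigma_0\ge2$, we conclude that $\Lambda=\sigma_0/\beta$.

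(iii) Let $\alpha'$ be blocked for $\beta'<\beta$, and put $\alpha=\alpha'\beta'/\beta$. Passing from $(\alpha',\beta')$ to $(\alpha,\beta)$ preserves $\sigma$ and increases $x$, so it preserves (2). Thus either $\alpha$ is blocked for $\beta$, or $\alpha<h$. In both cases $\alpha\le\Lambda(h,\beta)$. The terms $h$ and $2/\beta$ are immediate. ∎

### A.2. Proof of Lemma 3.6

It suffices to construct good pools of size exactly $m$ satisfying (1), because unused members can be given arbitrarily small weights. Let $L=\lceil2/(1-p)\rceil$ and $G=2L+2$. By choosing $C_p$ large, we may assume that $m_0$ is large in terms of $p$. Pools of size below $m_0$ are auxiliary and are discarded at the end.

*Loading.* Any two pools $P,P'$ of sizes $m$ and $m+L$ can be joined by $L$ steps that satisfy (1) and keep $P\cap P'$. At each step, drop $\lfloor(1-p)m\rfloor$ assets of $P\setminus P'$, or all that remain, and add one more than that number from $P'\setminus P$. This finishes because $L\lfloor(1-p)m\rfloor\ge m$.

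*Separating the handovers.* Stop the relay when it first reaches $N$. Extend each ordered pool $B_b$ to a ranking of all assets. Let $s(m)$ be the least size of a pool good for $m$. Then $s$ is nondecreasing, and $B_{s(m)}$ is good for $m$.

At a handover at $t$, the outgoing and incoming prefixes $A,Z$ are both good for $t$, and $|A|+|Z|\le\beta t+5$. Hence
$$
2s(t),\quad |A|+s(t),\quad s(t)+|Z|\ \le\ \beta t+5. \tag{5}
$$
Group the handovers into maximal clusters with consecutive gaps at most $3G$. For a cluster spanning $[t^-,t^+]$, let $k\ge1$ be least with $t^+-(k-1)G\le t^-$. Replace the cluster by switches at $t^+-kG,\dots,t^+-G,t^+$. Between successive switches $t-G$ and $t$, use the ranking of $B_{s(t)}$.

Each new switch $t$ has an original handover in $[t,t+3G]$. So (5) gives $s(t)\le\beta t/2+O(L)\le t-G$. Also $t^+-kG>t^--2G$, so all switches are at least $G$ apart. We now have two properties.

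- Between switches, the top $m$ assets of the current ranking are good for $m$.
- At a switch $t$, the old and new rankings have prefixes $A,Z$ that are good for $t$ and satisfy $|A|+|Z|\le\beta t+O(L)$.

The second property uses the three bounds in (5), for the interior, first and last switches of a cluster respectively.

*Performing a switch at $t$.* Away from switches, hold the top $m$ assets of the current ranking. If $|Z|\le t-L$, put $J=t-L$. Otherwise put $J=t$ and enlarge $Z$ to the top $t+1$ assets of the new ranking, which adds at most $L$ assets.

If $|A|\le J-L$, use the $L$ steps before $J$ to load a pool $P$ of size $J$ that contains $A$ and as much of $Z$ as fits. Otherwise follow the old ranking up to $J$, and let $P$ be its top $J$ assets. In either case,
$$
|Z\setminus P|\le\max\{0,|A|+|Z|+L-J\}\le(\beta-1)J+O(L)\le(1-p)J .
$$
So one step satisfying (1) reaches a pool of size $J+1$ containing $Z$. If $J=t-L$, use the next $L$ steps to load the top $t+1$ assets of the new ranking, keeping $Z$.

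Every pool used is good for its size. The windows $[t-2L,t+1]$ of different switches are disjoint. ∎

### A.3. Proof of Proposition 3.7

**(i)** Let $D(m)=\max_{b\ge m}d(b)$. Call $m\in[m_0,N]$ *low* if $xv(m)\le(\beta-1)mD(m)$, and *high* otherwise.

At a low size, use a $b\ge m$ attaining $D(m)$. Then $\ell_b(m)\le(\beta-1)m$.

At a high size, let $n$ be the start of the maximal run of high sizes containing $m$. Use $b=\max\{n,\lceil\beta m/2\rceil\}$. Then $b\le m$ and $b$ is high, so
$$
\alpha v(b)>\frac{\alpha^2(\beta-1)}h\,bD(b)\ge\frac{2b}\beta D(b)\ge v(m).
$$
Thus $(b,m)$ is a state.

If $m$ or $m+1$ is low, the two lengths sum to at most $\beta(m+1)$. If both are high and the pools differ, the lengths sum to at most $2\lceil\beta(m+1)/2\rceil-1\le\beta m+3$. So every move is allowed.

**(ii)** Here $x\le1$ and $\sigma\ge2$. We assume that no relay is complete and show that $\alpha$ is blocked, which is a contradiction. Call a state *reachable* if some relay ends in it.

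*Step 1: the first unreachable pool.* Let $n-1$ be the largest $b$ for which a state $(b,m)$ with $m\ge b$ is reachable. It exists because $(m_0,m_0)$ is a state. Let $W=v(n-1)$, and let $m^*$ be the last size with $v(m^*)\le\alpha W$. Staying in pool $n-1$ reaches $(n-1,m^*)$. Hence $n-1\le m^*<N$.

Let $b^*$ maximize $d$ on $[n,N]$. Rescale $v$ so that $d(b^*)=1$, which changes no length. Then $v(m)\le m$ for $m\ge n$, and $\ell_{b^*}(m)\le xv(m)$ for $m\le\max\{m^*,b^*\}$.

Let $a\in[m_0,n]$ be least such that $xv(m)\le m$ for all $m\ge a$. No state $(b^*,m)$ with $m\ge a$ is reachable. Otherwise we could stay in $b^*$ until the size is at least $b^*$, contrary to the choice of $n$. In particular $a>m_0$, and therefore
$$
a-1<xv(a-1). \tag{6}
$$

We claim that $a\le n-1$. If $a=n$, then (6) gives $W>n-1$. Since $m^*+1\ge v(m^*+1)>\alpha W$, we get $\beta m^*+3>\sigma W+1>2n-1$. This allows a move from $(n-1,m^*)$ to $(n,\max\{m^*,n\})$, which contradicts the choice of $n$.

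*Step 2: no handover to the larger pools is possible.* Let $a\le m\le m^*$, and take a reachable state $(b,m)$.

Suppose that $\ell_b(m)\ge xv(m)$. Then $d(b)\le1$ and $b\ge xv(m)$. So $\ell_b(m')\ge xv(m')\ge\ell_{b^*}(m')$ for all $m'\le m$. Replacing $b$ by $b^*$ in the last stretch of the relay would make $(b^*,m)$ reachable. Hence $\ell_b(m)<xv(m)$.

Also $b<n$. Indeed, $b\ge n$ would force $b>m$, and then $\ell_b(m)=xv(m)/d(b)\ge xv(m)$. Thus $\ell_b(m)\le\min\{xv(m),n\}$. It follows that
$$
\ell_y(m)+\min\{xv(m),n\}>\beta m+3\qquad\text{for all }y. \tag{7}
$$
To see this, suppose that (7) fails. We may assume that $(y,m)$ is a state, replacing $y$ by $m$ otherwise. We can then move from $b$ to $y$. From $y$ we can move to $b^*$ if $xv(m)\le n$, and to $n$ if $n<xv(m)\le m$. Both are impossible by Step 1.

*Step 3: iteration.* Put $V_0=v(a)\le W$. For $V\in[V_0,\alpha W]$, let $t(V)\in[a,m^*]$ be the last size with $v\le V$. Let $u_\theta=\min\{hx,h/\theta\}$. We claim that, for $\theta\in[1,\alpha]$, $j\ge0$ and $V=\theta\alpha^jV_0\le\alpha W$,
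$$
\beta\,(t(V)+1)<\varphi^j(u_\theta)\,V/\alpha+\min\{xV,n\}. \tag{8}
$$
Note that (8) implies
$$
t(V)+1<\varphi^{j+1}(u_\theta)V. \tag{9}
$$
For $j=0$, use (7) with $y=a$. By (6) we have $a<xV_0+1$, so
$$
\ell_a(t(V))\le a\min\{1,x\theta\}\le u_\theta V/\alpha+1.
$$
Since $\beta<2$, this gives (8). For $j\ge1$, use $y=t(V/\alpha)+1$. Then $v(y)>V/\alpha$, so $\ell_y(t(V))\le y<\varphi^j(u_\theta)V/\alpha$ by (9) for $j-1$. This proves the claim.

Write $W=\theta\alpha^{K-1}V_0$ with $\theta\in[1,\alpha)$ and $K\ge1$. Put $\omega=\varphi^K(u_\theta)$. By (9), $n\le t(W)+1<\omega W$. For $V\ge W$ we have $t(V)+1\ge n$, and so $t(V)+1\ge v(t(V)+1)>V$.

Apply (8) with parameters $(\theta,K)$, so that $V=\alpha W$. This gives $\sigma<2\omega$.

Apply it with parameters $(\alpha,K-1)$, so that $V=\alpha W/\theta>W$. Since $u_\alpha=x$, this gives $\sigma<\varphi^{K-1}(x)+\min\{h,\theta\omega\}$. Thus $\alpha$ is blocked. ∎

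### A.4. Proof of Lemma 3.8

For $w\ge0$, define
$$
\psi(w)=\sum_b\frac b{v_b}\Big(h\max_{i\in E_b}w_i-(h-1)\min_{i\in E_b}w_i\Big).
$$
Each bracket lies between $\max_{E_b}w_i$ and $h\max_{E_b}w_i$. Hence $\psi(w_S)\le h\psi(w)$.

The block terms are positively homogeneous, so the minimum of $\psi$ over portfolios in $S$ is attained within one block. On $j$ assets of $E_b$, equal weights are optimal and give $1/f_b(j)$. It remains to make $F$ proportional to $\psi$ on $\Delta$.

Write $\psi(w)=\max_{k\le T_1}g_k^\top w$, with all entries of the $g_k$ in $[-M,M]$. Write $(1-c)T=T_2+\vartheta$, where $T_2$ is an integer and $\vartheta\in(0,1]$. Choose $T$ so large that $T>T_1+T_2$. Let the loss matrix $-R$ have the following rows:

- $T_2$ rows equal to $M\mathbf 1$;
- the $T_1$ rows $g_k-(T_2M/\vartheta)\mathbf 1$;
- remaining rows with entries below $-M-T_2M/\vartheta$, chosen so that all columns have the same negative sum.

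For $w\in\Delta$, CVaR averages the $T_2$ losses of the first kind and a fraction $\vartheta$ of the largest loss of the second kind. It equals $\vartheta\psi(w)/((1-c)T)$. Finally, rescale $R$ so that the common mean return is $\rho$. The penalty term then vanishes. ∎

### A.5. Proof of Proposition 3.9

We use the markets of Lemma 3.8, in which $v(m)\ge v_m$. In each case we suppose that a $p$-autonomous sequence has ratio below $\alpha$. Then each $S_m$ meets some block in a *good part*, meaning a part of value greater than $v_m/\alpha$. By (1),
$$
|S_m\cup S_{m+1}|\le\beta m+1. \tag{10}
$$
All sizes considered can be taken larger than $m_0$.

**(i)** Let $1<\alpha<2/\beta$. Use hedge ratio 1 and $v_b=b^{1-\varepsilon}$ for $b\le m_1$, where $\varepsilon>0$ satisfies $\alpha^{-1/(1-\varepsilon)}>\beta/2$.

A good part with $j$ assets of $E_b$ satisfies $j^{1-\varepsilon}\ge jb^{-\varepsilon}>m^{1-\varepsilon}/\alpha$. So $j>(\beta m+1)/2$ for all $m\ge m_2$, where $m_2$ does not depend on $m_1$. By (10), the same block $E_b$ supplies the good part from $m_2$ to $m_1$.

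At $m_2$ this forces $b<m_2\alpha^{1/\varepsilon}$, and at $m_1$ it forces $b>m_1/2$. These conflict for large $m_1$.

**(ii)** Let $\alpha<\min\{h,\Gamma\}$. By (i), we may assume $\sigma\ge2$. Choose $\eta$ and $\zeta$ with
$$
(\beta-1)/x<\eta<2/\sigma,\qquad 1<\zeta<x.
$$
For large $n$, put $m_1=\lfloor(2n-2)/\beta\rfloor$. Use blocks with $v_b=\min\{b,\eta n\zeta^{b-n}\}$ for $n\le b\le m_1$. Then $v_b\le\zeta v_{b-1}$. Also $v_b=b$ for $b\ge n+J$, where $J$ is a constant with $\eta\zeta^J\ge2$.

A good part that is not a whole block has more than $xv_m$ assets. This is impossible when $m\ge n+J$. So $S_{m_1}$ contains a whole good block $E_b$. We have $b>n$, because $\eta n<m_1/\alpha$.

Let $m<m_1$ be the last size with $E_b\not\subseteq S_m$. Then $m\ge b-1\ge n$. The part $S_m\cap E_b$ has value below $v_b/h\le\zeta v_m/h<v_m/\alpha$. So a good part of $S_m$ lies in another block.

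If that part is a whole block, (10) gives $2n\le\beta m+1$, which is false. Otherwise $m<n+J$, and (10) gives $n+x\eta n\le\beta(n+J)+1$. This is false for large $n$.

**(iii)** Let $\alpha$ be blocked. By Lemma 3.3(i), take $\theta\in(1,\alpha]$, and put $W=\theta\alpha^{K-1}$. Define
$$
u(z)=\min\{hx,x/z\}\ \text{ on } I_0=(0,1],\qquad
u(z)=\varphi(u(z/\alpha))\ \text{ on } I_j=(\alpha^{j-1},\alpha^j],\ j\ge1.
$$
Then $u(\alpha^j)=\varphi^j(x)$ and $u(W)=\omega$. Let $\tau(z)=zu(z)$, and let $\tau^+$ denote its right limit. We have
$$
\beta\tau^+(z)=\tau^+(z/\alpha)+xz\qquad(z\ge1). \tag{11}
$$
By (2), $\varphi^K(x)>1\ge x$, so $\varphi^j(x)$ increases with $j$. We record three consequences.

- (a) On $I_j$, the function $u$ is nonincreasing with values in $[\varphi^j(x),h\varphi^j(x)]$, because $\varphi(hu)\le h\varphi(u)$. Hence $u(z')\le hu(z)$ whenever $z'\le z$.
- (b) The function $\tau$ is left-continuous and nondecreasing. This holds within each $I_j$ by induction, and $u$ jumps upward between the intervals.
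- (c) For some $\delta>0$, we have $u(z)+\min\{h,\tau(W)/z\}\ge(1+\delta)\sigma$ on $(W/\alpha,W]$. By (a), it suffices to check $z=\alpha^{K-1}$ and $z=W$. These follow from (2) and $\omega\ge\varphi^{K-1}(x)$.

Choose $\eta<1$ with $\eta(1+\delta)>1$ and $\eta\omega>1$. For large $M$, put
$$
a=\lceil\eta Mx\rceil,\qquad n=\lceil\eta M\tau(W)\rceil+1,\qquad m_1=\max\{n,\lceil\alpha MW\rceil\}.
$$
For $b<n$, use *old* blocks with $v_b=M\max\{z\le W:\eta M\tau(z)\le b\}$. For $n\le b\le m_1$, use *new* blocks with $v_b=b$. The values are nondecreasing, since $MW<n$.

An old part of value $Mz$ has at least $\eta M\tau(z)$ assets. For a whole block this is the definition. For a proper part of $E_b$, the size is $hMz\,b/v_b\ge h\eta Mz\,u(v_b/M)$, and (a) applies. A new good part of $S_m$ has at least $\min\{n,xv_m\}$ assets.

At size $a$ no new part is good, because $v_a\ge M$ and $a<\min\{n,xM\}$. At size $m_1$ no old part is good. So, for some $m\in[a,m_1)$, the pool $S_m$ has an old good part and $S_{m+1}$ has a new one. Put $z=v_m/M\in[1,\alpha W)$. By (10),
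$$
\eta M\tau^+(z/\alpha)+\min\{n,xMz\}\le\beta m+1. \tag{12}
$$
If $m<n$, then $xMz<n$ and $m\le\eta M\tau^+(z)+1$. By (11), the left side of (12) is at least $\beta(m-1)+(1-\eta)xM$.

If $m\ge n$, then $z=m/M>W$. By (c) at $z/\alpha$, the left side of (12) is at least $\eta(1+\delta)\beta m$.

Both bounds contradict (12) for large $M$. ∎

### A.6. Proof of Proposition 3.10

Put $q=1-p$ and $\alpha=\sqrt{2rh}/q$. Call $n\ge m_0$ *tight* if $B_{\lfloor qn\rfloor}$ is not good for $n$. For tight $n$ and $n\le m\le rn/q$, Lemma 3.5 gives
$$
v(n)>\alpha v(\lfloor qn\rfloor)\ge\alpha\,\frac{qn}{2hm}\,v(m)\ge v(m)/\alpha .
$$
So $B_n$ is good for all these $m$.

Let $n_1$ be the first tight size, and let $n_{i+1}$ be the first tight size above $rn_i/q$. Put $A_m=B_{n_i}$ if $n_i\le m\le rn_i/q$, and $A_m=B_{\lfloor qm\rfloor}$ at all other sizes. Then $A_m$ is good for $m$.

Complete $A_m$ to a pool $S_m$ of size $m$ using the top assets in the ranking of $B_{n_j}$, where $n_j$ is the first selected size above $m$. If there is no such size, use a fixed ranking.

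Let $m<m'\le rm$. If $n_i\le m<n_i/q$ for some $i$, then $S_m\subseteq S_{m'}$. Otherwise $|A_m|\le qm$, so $S_m$ contains the top $\lceil pm\rceil$ assets of its ranking. So does $S_{m'}$: either it uses the same ranking and $|A_{m'}|\le qm'$, or $n_j\le m'\le rn_j$ and it contains $B_{n_j}$. This proves the upper bound.

The proof of Proposition 3.9 uses (1) only at arbitrarily large sizes, where $m+1\le rm$. It therefore gives the lower bound $\min\{h,\Gamma\}\ge\sqrt h$.

For unrestricted resizing, take two blocks of sizes $n\ge m_0$ and $n'>hn$, with $v_n=n$ and $v_{n'}=n'$. A ratio below $h$ forces $S_n=E_n$ and $S_{n'}=E_{n'}$. These pools are disjoint. ∎
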